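# The scaled three-term conjugate gradient method: convergence without uniform convexity and worst-case complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arzuka, Abu Bakar and Leong derived a scaled three-term conjugate gradient method (STCG) from the memoryless DFP update and stated its global convergence for uniformly convex functions. We show that its acceleration step needs a safeguard. With this safeguard, or with a Wolfe line search, the method converges on every strictly convex $C^2$ function that has a minimizer. Convexity alone is not enough: for Armijo constants below $1/3$, the method fails on a smooth, coercive, convex function of two variables. For uniformly convex $C^2$ functions with condition number $\kappa$, relative accuracy $\varepsilon$ is reached in $O(\kappa^2\log(1/\varepsilon))$ iterations with Wolfe steps, and in $O(\kappa^2\sqrt{\log 2\kappa}\,\log(1/\varepsilon))$ iterations with safeguarded backtracking. Neither bound depends on the dimension. For Armijo constants below $1/3$, Wolfe curvature constants of at least $2/5$ and unrestricted dimension, we prove a lower bound of order $\kappa^2\log(1/\varepsilon)$ for both step rules.

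**Keywords:** unconstrained optimization; nonlinear conjugate gradient method; memoryless DFP update; global convergence; worst-case complexity

## 1 Introduction

This paper concerns the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is twice continuously differentiable, with gradient $g$ and minimum value $f^*$. Conjugate gradient methods for (1) compute iterates

$$x_{k+1}=x_k+t_kd_k,\quad k=0,1,2,\dots, \tag{2}$$

with steplengths $t_k>0$ and $d_0=-g_0$. We write $g_k=g(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In the classical methods $d_{k+1}$ is a combination of $g_{k+1}$ and $s_k$. Three-term methods, such as that of Zhang *et al.* [1], also use $y_k$. Directions of this form arise when a quasi-Newton formula is applied to a multiple of the identity, as in Shanno [2].

Arzuka *et al.* [3] obtained the STCG method in this way from the DFP formula. They combined it with the scaling of Wolkowicz [4], Armijo backtracking and the acceleration step of Andrei [5]. Their main result, Theorem 3.6 of [3], states that $\|g_k\|\to0$ if $f$ is convex and

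$$mI\preceq\nabla^2f(x)\preceq LI,\quad m>0, \tag{3}$$

on the initial level set. The argument uses trace bounds that depend on $n$, and no rate is stated.

The eigenvalues of memoryless DFP matrices were studied further by Dargahi *et al.* [6]. Convergence of related methods without (3), even for nonconvex functions, has been obtained by altering the secant equation; see Babaie-Kafaki and Ghanbari [7] and Nakayama *et al.* [8]. Those results concern different search directions. For full-memory methods, the convex theory of Byrd *et al.* [9] covers the restricted Broyden class except DFP, and Liu *et al.* [10] recently showed that DFP with strong Wolfe steps can fail even under (3). Powell [11] and Diao [12] gave nonconvex counterexamples for conjugate direction methods. Das Gupta *et al.* [13] studied worst-case rates of the Polak-Ribière-Polyak and Fletcher-Reeves methods with exact line search. For the unaltered STCG direction with inexact line search, we know of no convergence theorem for strictly convex functions and no sharp complexity bound.

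We prove the following results, in which $\kappa=L/m$.

- With safeguarded acceleration, with plain backtracking, or with Wolfe steps, (3) can be replaced by strict convexity and the existence of a minimizer. Theorem 3.5 gives a slightly weaker sufficient condition.
- Under (3), $O(\kappa^2\sqrt{\log2\kappa}\,\log(1/\varepsilon))$ iterations suffice for these step rules, and $O(\kappa^2\log(1/\varepsilon))$ suffice for Wolfe steps (Theorem 3.6).
- For Armijo constants below $1/3$, and Wolfe curvature constants of at least $2/5$, strict convexity cannot be replaced by convexity (Theorem 4.2). For the same constants, no dimension-free bound is better than $\kappa^2\log(1/\varepsilon)$ (Theorem 4.4). Both examples also apply to the original algorithm of [3].
- Without a safeguard, the algorithm can cycle under (3), so the theorem of [3] needs this correction (Proposition 4.1).

Section 2 describes the method and the step rules. Section 3 contains the convergence analysis, Section 4 the worst-case examples, and Section 5 the conclusion.

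## 2 Conjugate gradient method via the memoryless DFP update

Suppose that $s_k^Ty_k>0$, and let $\theta_k\in[0,\pi/2)$ be the angle between $s_k$ and $y_k$. The DFP update of $\mu_kI$ is

$$Q_{k+1}=\mu_kP_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad P_k=I-\frac{y_ky_k^T}{\|y_k\|^2}. \tag{4}$$

The scaling parameter of [3, 4] can be written as

$$\mu_k=\frac{\|s_k\|^2}{s_k^Ty_k}(1-\sin\theta_k)=\frac{s_k^Ty_k}{(1+\sin\theta_k)\|y_k\|^2}. \tag{5}$$

The STCG direction is

$$d_{k+1}=-Q_{k+1}g_{k+1}=-\rho_ks_k-\mu_kp_k,\qquad \rho_k=\frac{s_k^Tg_{k+1}}{s_k^Ty_k},\quad p_k=P_kg_{k+1}, \tag{6}$$

and it satisfies

$$-g_{k+1}^Td_{k+1}=\rho_k^2\,s_k^Ty_k+\mu_k\|p_k\|^2. \tag{7}$$

### 2.1 Algorithm (safeguarded STCG)

The analysis in [3] estimates $f$ at the point found by the line search, but the algorithm then moves to an accelerated point at which $f$ is not tested. Step 5 below adds that test. The restart in Step 6 never occurs for a strictly convex function. The acceleration is that of formula (15) in [3].

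**Algorithm 1**

Step 1. Choose $x_0$, $\delta\in(0,1)$ and $0<\omega_1\le\omega_2<1$. Put $d_0=-g_0$ and $k=0$.

Step 2. If $g_k=0$, stop.

Step 3. Starting from $t=1$, multiply $t$ by factors in $[\omega_1,\omega_2]$ until

$$f(x_k+td_k)\le f_k+\delta t\,g_k^Td_k. \tag{8}$$

Call the result $\alpha_k$, and put $z_k=x_k+\alpha_kd_k$.

Step 4. If $(g(z_k)-g_k)^Td_k>0$, compute

$$\bar t_k=\frac{-\alpha_k\,g_k^Td_k}{(g(z_k)-g_k)^Td_k}. \tag{9}$$

Step 5. If $\bar t_k$ is defined, satisfies (8), and $f(x_k+\bar t_kd_k)\le f(z_k)$, put $t_k=\bar t_k$. Otherwise put $t_k=\alpha_k$. Compute $x_{k+1}$ by (2).

Step 6. If $s_k^Ty_k>0$, compute $d_{k+1}$ by (6). Otherwise put $d_{k+1}=-g_{k+1}$. Increase $k$ by one and return to Step 2.

We treat several step rules together. A sequence (2), with directions as in Steps 1 and 6, is an *admissible run* if there are constants $\delta,\beta,\tau\in(0,1)$ such that every $t_k$ satisfies (8) and

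$$t_k\ge\tau\quad\text{or}\quad f(x_k+s_k/\tau)\ge f_k+\beta\,g_k^Ts_k/\tau. \tag{10}$$

For convex $f$, Algorithm 1 is admissible with $\beta=\delta$ and $\tau=\delta\omega_1$, whether or not the acceleration is used. Indeed, $t_kg_k^Td_k\le f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k$, so $t_k\ge\delta\alpha_k$. If $\alpha_k=1$, then $t_k\ge\tau$. Otherwise (8) failed at a trial step no larger than $\alpha_k/\omega_1\le t_k/\tau$, and by convexity it fails at $t_k/\tau$.

*Wolfe steps* are those that satisfy (8) and

$$g_{k+1}^Ts_k\ge\beta_0\,g_k^Ts_k \tag{11}$$

for a fixed $\beta_0\in(\delta,1)$. For convex $f$ they give $f(x_k+2s_k)\ge f_k+(1+\beta_0)g_k^Ts_k$. They are therefore admissible with $\tau=1/2$ and $\beta=(1+\beta_0)/2$.

## 3 Convergence analysis

Throughout this section we consider an admissible run. A run that stops at a minimizer is regarded as constant from then on.

**Assumption 1** The function $f$ is convex and twice continuously differentiable on $\mathbb R^n$, and the level set $K=\{x:f(x)\le f(x_0)\}$ is bounded.

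By compactness, $\nabla^2f\preceq LI$ on $K$ for some $L>0$. Replacing $f$ by $f/L$ changes none of (6), (8), (10) and (11). Its only effect is that a steepest descent direction reads $-Lg_k$ in terms of the new gradient. In the lemmas and proofs below we therefore assume that $\nabla^2f\preceq I$ on $K$. The letter $C$ denotes positive constants that depend only on $\delta,\beta,\tau$.

Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|,\qquad \pi_k=-g_k^Tu_k,\qquad \sigma_k=\pi_k\ell_k .$$

Then (8) says that $\delta\sigma_k\le f_k-f_{k+1}$. Call $k$ *regular* if $s_k^Ty_k>0$ and $g_{k+1}\ne0$. For regular $k$ put

$$\gamma_k=\frac{s_k^Ty_k}{\ell_k^2},\qquad r_k=-g_{k+1}^Tu_k=\pi_k-\gamma_k\ell_k,\qquad \nu_k=\mu_k\gamma_k=1-\sin\theta_k .$$

We have $y_k=\bar Gs_k$ for an averaged Hessian with $0\preceq\bar G\preceq I$. Hence $\|y_k\|^2\le s_k^Ty_k$, and

$$0<\nu_k\le1,\qquad \gamma_k\le\cos^2\theta_k=\nu_k(2-\nu_k)\le\min\{1,2\nu_k\}. \tag{12}$$

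Let $h_k$ be the unique positive root of $f(x_k+hu_k)=f_k-\beta\pi_kh$. For $h>0$, the left side is at least the right side exactly when $h\ge h_k$. Taylor's formula in $K$ and (10) give

$$h_k\ge2(1-\beta)\pi_k,\qquad\text{and}\qquad t_k\ge\tau\ \text{ or }\ \ell_k\ge\tau h_k. \tag{13}$$

In particular,

$$\sigma_k\ge\tau\min\{-g_k^Td_k,\ 2(1-\beta)\pi_k^2\}. \tag{14}$$

Without uniform convexity, the eigenvalues of $Q_{k+1}$ have no uniform bounds. We follow the slopes $\pi_k$ from one iteration to the next instead.

**Lemma 3.1** *Suppose that Assumption 1 holds and $k$ is regular. Then $Q_{k+1}$ is positive definite and*

$$(1+\nu_k)\pi_{k+1}^2\ge r_k^2+\nu_k\|p_k\|^2, \tag{15}$$

$$\pi_{k+1}\ge\tfrac12\nu_k\|g_{k+1}\|, \tag{16}$$

$$\pi_{k+1}^2\ge\pi_k^2-2\nu_k\pi_k(\pi_k+2\ell_k)+\tfrac14\nu_k^2\|g_{k+1}\|^2. \tag{17}$$

*Proof* Omit the index $k$, write $g=g_{k+1}$, and let $M=\gamma Q_{k+1}=uu^T+\nu P$. If $s$ and $y$ are parallel, then $M=I$. Otherwise $M$ has trace $1+\nu$ and determinant $\nu\cos^2\theta\ge\nu^2$ on their span, and equals $\nu I$ on its orthogonal complement. In both cases the eigenvalues of $M$ lie in $[\nu^2/(1+\nu),\,1+\nu]$. Thus

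$$\pi_{k+1}^2=\frac{(g^TMg)^2}{g^TM^2g}\ge\frac{g^TMg}{1+\nu},$$

which gives (15) and (16).

The component of $y/\|y\|$ orthogonal to $g$ has norm $\|p\|/\|g\|$. Splitting $u^Ty/\|y\|$ accordingly gives $\|g\|\cos\theta\le|r|+\|p\|$. Hence $\|p\|^2\ge\frac12\nu\|g\|^2-r^2$, and (15) yields

$$\pi_{k+1}^2\ge\frac{1-\nu}{1+\nu}\,r^2+\frac14\nu^2\|g\|^2 .$$

Now (17) follows from $r^2\ge\pi^2-4\nu\pi\ell$ and $\max\{0,1-2\nu\}\le\frac{1-\nu}{1+\nu}\le1$. □

**Lemma 3.2** *Suppose that Assumption 1 holds and $k$ is regular. Then $\pi_k^2\le C(\sigma_k+\sigma_{k+1})$.*

*Proof* If $\ell_k\ge\pi_k/2$, then $\pi_k^2\le2\sigma_k$. Otherwise $r_k\ge\pi_k/2$. Then (15) gives $\pi_{k+1}^2\ge\pi_k^2/8$, and (7) gives $-g_{k+1}^Td_{k+1}\ge r_k^2/\gamma_k\ge\pi_k^2/4$. Apply (14) at index $k+1$. □

We next show that short steps eventually increase the slope. The principle that short steps improve the direction is familiar from Powell [14] and Gilbert and Nocedal [15] for the Polak-Ribière method. Here it requires an argument over many iterations, because backtracking imposes no curvature condition.

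Let $\Gamma>0$, and let $\eta\in(0,1/16)$ be a constant to be fixed in terms of $\beta$ and $\tau$. Call a regular index $k$ *short* if

$$\|g_{k+1}\|\ge\Gamma,\qquad \ell_k\le\eta\Gamma,\qquad \pi_k\le\eta\Gamma .$$

Call it *slow* if, in addition, $\pi_{k+1}\le(1+\eta)\pi_k$. In the next two proofs the constants $C$ do not depend on $\eta$.

**Lemma 3.3** *Suppose that Assumption 1 holds, $\eta$ is sufficiently small and $k$ is slow. Then*

$$r_k>\beta\pi_k,\qquad \ell_k<h_k,\qquad \|d_{k+1}\|\ge\Gamma/16 .$$

*If also $\ell_k\ge\tau h_k$, then $h_{k+1}\le(1-\tau/3)h_k$.*

*Proof* Omit the index $k$. By (16) and (12), $\nu\le4\pi/\Gamma\le4\eta$ and $\gamma\le8\pi/\Gamma$. Hence $\nu\ell\le4\eta\pi$ and $r\ge(1-8\eta)\pi>\beta\pi$. Convexity gives $f_k-f_{k+1}\ge r\ell>\beta\pi\ell$, so $\ell<h$.

By (15), $\nu\|p\|^2\le C\eta\pi^2$. With $e=\nu p/r$ we therefore have

$$d_{k+1}=\frac r\gamma(u-e),\qquad 0\le g_{k+1}^Te\le C\eta\pi,\qquad \|e\|^2\le C\eta\nu .$$

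In particular $\|e\|\le C\eta$, $\ell\|e\|^2\le C\eta\pi$ and $\|d_{k+1}\|\ge\Gamma/16$.

Now let $\ell\ge\tau h$. Put $\lambda=\tau/2$ and $\bar h=h-\ell$, so that $0<\bar h\le(1-\tau)h\le\ell/\tau$. Then $x_k+hu=(1-\lambda)a+\lambda b$, where

$$a=x_{k+1}+\frac{\bar h}{1-\lambda}(u-e),\qquad b=x_{k+1}+\frac{\bar h}{\lambda}e .$$

The estimates for $e$ give

$$B:=g_{k+1}^T(b-x_{k+1})+\tfrac12\|b-x_{k+1}\|^2\le C\eta\pi\ell<f_k-f_{k+1}.$$

Along the segment from $x_{k+1}$ to $b$, Taylor's formula gives $f\le f_{k+1}+B<f_0$ for as long as the segment stays in $K$. So the segment cannot leave $K$, and $f(b)\le f_{k+1}+B$. Also,

$$f(x_k+hu)-f_{k+1}\ge r\ell-\beta\pi h=(r-\beta\pi)\ell-\beta\pi\bar h .$$

By convexity, and since $(\pi-r)\bar h\le8\eta\pi\ell/\tau$, we obtain for small $\eta$

$$(1-\lambda)\bigl(f(a)-f_{k+1}\bigr)\ge(1-\beta-C\eta)\pi\ell-\beta\pi\bar h\ge-\beta r\bar h\ge\beta\bar h\,g_{k+1}^T(u-e).$$

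Thus $f(a)\ge f_{k+1}+\beta g_{k+1}^T(a-x_{k+1})$. The point $a$ lies on the next search ray, so

$$h_{k+1}\le\|a-x_{k+1}\|\le\frac{1-\tau}{1-\tau/2}(1+C\eta)h\le(1-\tau/3)h. \qquad\square$$

**Lemma 3.4** *Suppose that Assumption 1 holds, $\eta$ is sufficiently small, $j>i$, and the indices $i,\dots,j-1$ are slow. Then*

$$\pi_j\ge(1-\eta/2)\pi_i,\qquad j-i\le C\log(\Gamma/\pi_i).$$

*Proof* For $i<k<j$, Lemma 3.3 gives $t_k=\ell_k/\|d_k\|\le16\eta<\tau$. By (13), $\tau h_k\le\ell_k\le\eta\Gamma$. Hence these $h_k$ decrease geometrically, by Lemma 3.3. Since $\ell_k<h_k$ and $\pi_k\le Ch_k$, we obtain

$$\pi_k+2\ell_k\le C\eta\Gamma(1-\tau/3)^{k-i},\qquad i\le k<j. \tag{18}$$

The case $k=i$ holds because $i$ is short. Minimizing the right side of (17) over $\nu_k$ gives

$$\pi_{k+1}^2\ge\pi_k^2\Bigl(1-\frac{4(\pi_k+2\ell_k)^2}{\Gamma^2}\Bigr).$$

By (18), it follows that $\pi_k\ge(1-C\eta^2)\pi_i\ge(1-\eta/2)\pi_i$ for $i\le k\le j$. Finally, insert $\pi_{j-1}\ge\pi_i/2$ in (18). Since $\Gamma/\pi_i\ge16$, this gives the bound on $j-i$. □

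From now on $\eta$ is fixed so that both lemmas hold.

**Theorem 3.5** *Suppose that Assumption 1 holds, and that every nondegenerate segment in $K$ on which $f$ is constant consists of minimizers. Then every admissible run, and in particular Algorithm 1, satisfies*

$$\lim_{k\to\infty}f(x_k)=f^*,\qquad \lim_{k\to\infty}\|g_k\|=0 .$$

*If $f\in C^2(\mathbb R^n)$ is strictly convex and has a minimizer $x^*$, then these hypotheses hold for every $x_0$, and $x_k\to x^*$.*

*Proof* Suppose that $f_k\downarrow f_\infty>f^*$. By compactness, $\|g_k\|\ge\Gamma$ for some $\Gamma>0$ and all $k$. By (8), $\sigma_k\to0$. If $k$ is not regular, then (14) gives $\sigma_{k+1}\ge\tau\min\{L,2(1-\beta)\}\Gamma^2$. So all large $k$ are regular, and $\pi_k\to0$ by Lemma 3.2.

Let $(x',x'')$ be a limit point of $(x_k,x_{k+1})$. Then $f(x')=f(x'')=f_\infty$ and $g(x')^T(x''-x')=0$. By convexity, $f=f_\infty$ on $[x',x'']$, so $x'=x''$. Thus $\ell_k\to0$, and all large $k$ are short.

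By Lemma 3.4, infinitely many indices are not slow. If $k<k'$ are large and consecutive among these, then

$$\pi_{k'}\ge(1-\eta/2)\pi_{k+1}\ge(1-\eta/2)(1+\eta)\pi_k>\pi_k .$$

This contradicts $\pi_k\to0$. Hence $f_k\to f^*$, every limit point is a minimizer, and $g_k\to0$.

For the last assertion, a convex function with a unique minimizer has bounded level sets, and a strictly convex function is constant on no nondegenerate segment. □

Under (3), the eigenvalue estimate (16) gives $\pi_k\ge\|g_k\|/(4\kappa)$. Used one step at a time, it leads only to a bound of order $\kappa^3\log(1/\varepsilon)$. Summing (17) gives a better result.

**Theorem 3.6** *Suppose that Assumption 1 holds and (3) holds on $K$. Let $\kappa=L/m$ and $0<\varepsilon\le1/2$. Then every admissible run satisfies $f_k-f^*\le\varepsilon(f_0-f^*)$ whenever*

$$k\ge C\kappa^2\sqrt{\log2\kappa}\,\log(1/\varepsilon).$$

*For Wolfe steps, $k\ge C\kappa^2\log(1/\varepsilon)$ is sufficient. The constant $C$ depends only on the line search parameters.*

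*Proof* After normalization, $m=1/\kappa$, and $2m(f-f^*)\le\|g\|^2\le2(f-f^*)$ on $K$. Let $1\le i<j$, and suppose that $F=f_i-f^*>0$ and $f_j-f^*\ge F/2$. We shall bound $j-i$. Put

$$\Gamma=\sqrt{mF},\qquad W=F/\Gamma=\kappa\Gamma,\qquad E_k=\pi_k(\pi_k+2\ell_k).$$

All sums below are over $i\le k<j$. Every $k<j$ is regular, with $\nu_k\ge\gamma_k/2\ge m/2$. For $i\le k\le j$ we have $\|g_k\|\ge\Gamma$ and $m\Gamma/4\le\pi_k\le\sqrt{2F}\le2W$. Lemma 3.2 and (8) give $\sum E_k\le CF$.

Divide (17) by $\pi_k+\pi_{k+1}$ and use $\nu_k\le2\pi_{k+1}/\Gamma$. This gives

$$\pi_{k+1}-\pi_k\ge-\frac{4E_k}{\Gamma}+\frac{m^2\Gamma^2}{16(\pi_k+\pi_{k+1})}.$$

The negative increments of $\pi_k$ therefore sum to at most $CW$ in absolute value. Since $\pi_j\le2W$, we obtain

$$\sum|\pi_{k+1}-\pi_k|\le CW,\qquad \sum\frac1{\pi_k+\pi_{k+1}}\le\frac{CW}{m^2\Gamma^2}. \tag{19}$$

If $k\in[i,j)$ is not slow, then the definition gives

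$$\pi_k\le\frac{E_k}{\eta\Gamma}+\frac{|\pi_{k+1}-\pi_k|}{\eta}.$$

So the sum of $\pi_k$ over these indices is at most $CW$.

Let $\Lambda$ be the greatest length of a block of consecutive slow indices in $[i,j)$. By Lemma 3.4, $\Lambda\le C\log2\kappa$. Each maximal block is followed by an index $k'$ that is not slow or equals $j$, and $\pi_k\le2\pi_{k'}$ throughout the block. Hence

$$\sum(\pi_k+\pi_{k+1})\le C(1+\Lambda)W .$$

With (19) and the Cauchy-Schwarz inequality, this gives

$$(j-i)^2\le C(1+\Lambda)\frac{W^2}{m^2\Gamma^2}=C(1+\Lambda)\kappa^4 .$$

For Wolfe steps $r_k\le\beta_0\pi_k<\beta\pi_k$, so $\Lambda=0$ by Lemma 3.3. We have thus bounded the number of iterations needed to halve $f_k-f^*$. Apply this bound $\lceil\log_2(1/\varepsilon)\rceil$ times. □

## 4 Worst-case examples

In this section we show the limits of the preceding results. The normalization and auxiliary notation of Section 3 are no longer in force.

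### 4.1 The need for a safeguard

**Proposition 4.1** *Let $\delta\le1/2$ and let the backtracking factor be $1/4$. If Step 5 always takes $t_k=\bar t_k$, then there are a smooth $f:\mathbb R\to\mathbb R$ satisfying (3) everywhere and a point $x_0$ such that $|g_k|=1$ for all $k$.*

*Proof* Choose a smooth $g=f'$, with $g'$ between two positive constants, such that

$$g(-1)=-1,\quad g(-\tfrac34)=-\tfrac78,\quad g(-\tfrac7{10})=\tfrac9{20},\quad g(0)=\tfrac12,\quad g(1)=1 .$$

Then $f(0)-f(-1)\ge-\frac3{10}+\frac7{10}\cdot\frac9{20}>0$. At $x=1$ with $d=-1$, the search accepts $z=0$, and (9) gives $\bar t=2$. At $x=-1$ with $d=1$, it rejects $0$ and accepts $z=-3/4$, and again $\bar t=2$. In both cases $y=s$, so the next direction is $-g$. Starting from $x_0=1$, we get $x_k=(-1)^k$. □

### 4.2 Failure on a convex function

Call an iteration of Algorithm 1 *clean* if $\alpha_k=1$, the accelerated step is accepted, and $|g_{k+1}^Ts_k|\le\frac25|g_k^Ts_k|$. A clean iteration is also an iteration of the unsafeguarded algorithm, and it is a Wolfe step for every $\beta_0\ge2/5$.

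In the next example the iterates approach a cycle on a segment of a level set. The same geometry occurs in the nonconvex example of Powell [11].

**Theorem 4.2** *Let $\delta<1/3$. There are a convex, coercive $f\in C^\infty(\mathbb R^2)$ with bounded Hessian and a point $x_0$ such that all iterations of Algorithm 1 are clean and $\|g_k\|\to1$.*

*Proof* In coordinates $(\xi,v)$, let

$$\Phi(\xi,v)=v+5v^2+\tfrac13\xi v^3+v^4w(\xi),\qquad w(\xi)=\tfrac23\xi^2-\tfrac1{12}\xi^4 .$$

Then $\Phi_{vv}=10+O(v)$ and $\det\nabla^2\Phi=v^4(10w''(\xi)-1+O(v))$. For $|\xi|\le1.1$ we have $w''>0.12$. Hence $\Phi$ is convex for such $\xi$ and small $|v|$.

*(a) The iteration map.* Describe a point $x=(\xi,v)$ and a direction $d$ by the state $(\xi,e,q,v)$, where $e$ is the first component of $d$ and $-\nabla\Phi(x)^Td=v^4q$. The second component of $d$ is then $-(v^4q+e\Phi_\xi)/\Phi_v=O(v^3)$. In parts (a) and (c), $O(v^j)$ stands for $v^j$ times a smooth function. For bounded $t$,

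$$\nabla^2\Phi(x+td)\,d=\bigl(v^4(ew''(\xi+te)+O(v)),\ v^2(e+O(v))\bigr),$$

and therefore

$$\Phi(x+td)-\Phi(x)=v^4\bigl(-tq+w(\xi+te)-w(\xi)-tew'(\xi)+O(v)\bigr). \tag{20}$$

Consider states near $(-1,\frac12,\frac34,0)$ or $(1,-\frac12,\frac34,0)$. Take the step (9) with $\alpha=1$, and put

$$\ell=\frac{q}{w'(\xi+e)-w'(\xi)},\qquad H=w'(\xi+\ell)-w'(\xi).$$

Then $s=(\ell+O(v),O(v^3))$ and $y=(v^4(H+O(v)),\,v^2(\ell+O(v)))$. The new gradient is $g_+=(O(v^3),1+O(v))$. In the plane, $p=\det(y,g_+)\,y^\perp/\|y\|^2$, where $y^\perp$ is $y$ rotated through a right angle. It follows that $\cos^2\theta=O(v^4)$, $p=O(v^2)$, and

$$s^Ty=v^4(\ell H+O(v)),\qquad \mu=\frac H{2\ell}+O(v),\qquad \|p\|^2=v^4\Bigl(\frac{H^2}{\ell^2}+O(v)\Bigr).$$

By (6) and (7), the map $\mathcal T$ from one state to the next extends smoothly to $v=0$, and $v_+=v+O(v^3)$. At $v=0$ it reduces to the map $\mathcal T_0$ given by

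$$\xi_+=\xi+\ell,\qquad e_+=-\rho\ell,\qquad q_+=\rho^2\ell H+\frac{H^3}{2\ell^3},\qquad\text{where }\rho=1-\frac q{eH}.$$

*(b) An infinite orbit.* The map $\mathcal T_0$ commutes with $S=\operatorname{diag}(-1,-1,1)$. At $X=(-1,\frac12,\frac34)$ we have $\ell=H=2$ and $\rho=\frac14$, so $\mathcal T_0X=SX$. Differentiation at $X$ gives

$$d\ell=-4\,d\xi-\tfrac{52}9\,de+\tfrac83\,dq,\qquad dH=\tfrac13\,d\ell,\qquad d\rho=\tfrac32\,de-dq+\tfrac18\,d\ell .$$

Hence the Jacobian of $S\mathcal T_0$ at $X$ is

$$J=\begin{pmatrix}3&52/9&-8/3\\-2&1/9&-2/3\\1/3&94/27&-20/9\end{pmatrix},\qquad 27\det(\lambda I-J)=27\lambda^3-24\lambda^2+221\lambda+56 .$$

The matrix $J$ is invertible. It has no eigenvalue of modulus one, because $221>27+24+56$. The Jacobian of $\mathcal T^2$ at its fixed point $(X,0)$ is block triangular, with diagonal blocks $J^2$ and $1$.

We use the center manifold theorem [16, Chapter 5]. It states that through a fixed point of a smooth local diffeomorphism there passes a locally invariant $C^1$ manifold, tangent to the spectral subspace of the eigenvalues of modulus one. For $\mathcal T^2$ this manifold is a curve parametrized by $v$. Along it, $\Phi$ is increasing in $v$ near $v=0$.

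By (20), as the state tends to $(X,0)$ or $(SX,0)$, the five quantities

$$-g^Td,\qquad \Phi(x)-\Phi(x+d),\qquad -g^Ts,\qquad \Phi(x)-\Phi(x+s),\qquad g_+^Ts,$$

divided by $v^4$, tend to $\frac34,\ \frac{43}{64},\ 3,\ 1,\ 1$. So these iterations are clean.

Choose $(x_1,d_1)$ on the invariant curve, with $v_1>0$ small. Each iteration lowers $\Phi$ by at least $v^4/2$ and keeps $v$, and hence $\Phi$, positive. Thus $v_1>v_3>\cdots>0$, the odd states stay on the curve, and $\sum v_k^4<\infty$. Consequently $v_k\to0$ and $\nabla\Phi(x_k)\to(0,1)$.

*(c) The first iteration.* We must reach $(x_1,d_1)$ by a steepest descent step. Write $v=v_1$. For $(A,B)$ near $(1,\frac12)$, let $s_0$ have first component $A/v^2$ and satisfy $g_1^Ts_0=-v^2AB$. Its second component is $O(v)$. Put $x_0=x_1-s_0$ and $g_0=-v^4s_0$. Then

$$s_0^Ty_0=A^2+O(v),\quad \mu_0=\tfrac12A^2+O(v),\quad \rho_0=-v^2\bigl(B/A+O(v)\bigr),\quad \|p_0\|^2=v^4(A^2+O(v)).$$

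So (6) gives a direction with $(e,q)=(B,\ B^2+\frac12A^4)+O(v)$. The leading map sends $(1,\frac12)$ to $(\frac12,\frac34)$ and has a nonsingular Jacobian there. By the implicit function theorem, some $(A,B)$, tending to $(1,\frac12)$ as $v_1\to0$, produces exactly $d_1$.

*(d) The global function.* Let $R=[-1.1,1.1]\times[-3v_1,3v_1]$ and $z_0=x_0-g_0$. All $x_k$ and $z_k$ with $k\ge1$ lie in the interior of $0.95R$. Let $\Phi_1$ be the supremum of the tangent planes of $\Phi$ at points of $R$. It is convex and Lipschitz, and it equals $\Phi$ on $R$. Since $\Phi_\xi=O(v_1^3)$ on $R$, we have $\Phi_1=O(v_1)$ on $R\cup\{x_0,z_0\}$. The quadratic

$$\Psi(x)=\tfrac12v_1^4\|x-x_1\|^2-\tfrac18$$

has gradient $g_0$ at $x_0$. It equals $\frac38+o(1)$ at $x_0$ and $z_0$, and $-\frac18+o(1)$ on $R$. We now fix a small $v_1$.

Put $U(\xi,v)=\max\{|\xi|/1.1,\ |v|/(3v_1)\}-0.99$. Take $c>0$ small, and let $\Phi_2$ be the convolution of $\max\{\Phi_1+cU,\Psi\}$ with a radial mollifier of sufficiently small support. Then $\Phi_2$ is smooth and convex, $\Phi_2<\Phi$ on $0.95R$, and $\Phi_2>\Phi$ near $\partial R$. Near $x_0$, near $z_0$ and outside a compact set, $\Phi_2$ equals $\Psi$ plus an arbitrarily small constant.

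Let $\chi$ be smooth and convex, with $\chi(t)=|t|$ outside a sufficiently small interval about $0$. Define

$$f=\tfrac12\bigl(\Phi+\Phi_2+\chi(\Phi-\Phi_2)\bigr)\ \text{ on }R,\qquad f=\Phi_2\ \text{ outside }R .$$

This regularized maximum is convex and nondecreasing in its two arguments, and the two definitions agree near $\partial R$. So $f$ is smooth, convex and coercive, has bounded Hessian, and equals $\Phi$ on $0.95R$.

At $x_0$ the unit step is accepted, and (9) leads to the minimizer $x_1$ of $\Psi$. Moreover, $f_0-f_1$ and $f(z_0)-f_1$ are close to $3/8$, while $-g_0^Ts_0$ is close to $1$ and $g_1^Ts_0$ is close to $0$. The first iteration is therefore clean, and the run then follows the orbit of part (b). □

### 4.3 A lower complexity bound

We need a smooth version of the convex interpolation theorem of Taylor *et al.* [17]. For values $f_a$ and vectors $g_a$ prescribed at finitely many points $a$, put

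$$D(b,a)=f_b-f_a-g_a^T(b-a).$$

**Lemma 4.3** *Let $0<m\le S$, and suppose that all pairs of points satisfy*

$$D(b,a)\ge m\|a-b\|^2,\qquad \|g_a-g_b\|\le S\|a-b\|. \tag{21}$$

*Then there is a $C^\infty$ function with $f(a)=f_a$, $\nabla f(a)=g_a$ and $mI\preceq\nabla^2f\preceq(6S^2/m)I$.*

*Proof* Put $\tilde f_a=f_a-\frac m2\|a\|^2$, $\tilde g_a=g_a-ma$ and $L'=5S^2/m$. For $a\ne b$, the new data satisfy $\tilde D(b,a)\ge\frac m2\|a-b\|^2>\|\tilde g_a-\tilde g_b\|^2/(2L')$. The Moreau envelope

$$F(x)=\min_z\Bigl\{\max_a\Bigl[\tilde f_a+\tilde g_a^T(z-a)+\frac{\|\tilde g_a\|^2}{2L'}\Bigr]+\frac{L'}2\|x-z\|^2\Bigr\}$$

is convex and has an $L'$-Lipschitz gradient. The strict inequality says that only the term $a=b$ is active near $z=b-\tilde g_b/L'$. Hence $F(x)=\tilde f_b+\tilde g_b^T(x-b)$ near $b$. Convolve $F$ with a radial mollifier of small support, and add $\frac m2\|x\|^2$. □

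The trajectory below is a slow spiral with nearly radial gradients whose lengths alternate. Liu *et al.* [10] use a planar spiral with modulated radial gradients for the full DFP method. Our modulation is much larger, so the windings have to be kept apart. We separate them by adding a new coordinate at each step.

**Theorem 4.4** *Let $\delta<1/3$. There are absolute constants $C$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $N\ge3$ there are $f\in C^\infty(\mathbb R^{N+1})$, satisfying (3) everywhere with $L/m\le\kappa$, and a point $x_0$ such that the first $N$ iterations of Algorithm 1 are clean and*

$$f_k-f^*\ge\frac19\Bigl(1-\frac C{\kappa^2}\Bigr)^k(f_0-f^*),\qquad 0\le k\le N .$$

*Proof* Let $\phi>0$ be small. All asymptotic notation refers to $\phi\to0$ and is uniform in $N$ and in the indices. The letter $c$ denotes positive absolute constants. Let $e_0,\dots,e_N$ be an orthonormal basis, and put

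$$\zeta=(5\phi^2/96)^{1/4},\qquad \zeta_k=(-1)^k\zeta,\qquad \Lambda=4\zeta/\phi .$$

*(a) The trajectory.* Set

$$x_2=e_1,\qquad s_1=2e_0-\tfrac65\phi e_1,\qquad x_1=x_2-s_1,\qquad g_1=x_1+\Lambda e_1 .$$

Define $g_0\in\operatorname{span}\{e_0,e_1\}$ by $g_0^Tg_1=0$ and $g_0^Ts_1=g_1^Ts_1$, and put $x_0=x_1+g_0$. Then $g_0\to-2e_0$, $x_0\to-4e_0+e_1$, and $\gamma:=-g_1^Ts_1/\|s_1\|^2\to1$. Since $\rho_0=0$ and $y_0^Ts_1=0$, formula (6) gives $d_1=\mu_0\gamma s_1$, with $0<\mu_0=O(\phi)$.

For $k\ge2$ let $R_k=\|x_k\|$, and define recursively

$$g_k=(1+\zeta_k)x_k+\phi^{5/4}R_ke_k,\qquad s_k=t_kd_k,\qquad t_k=\phi R_k/\|d_k\|,$$

where $d_k$ is given by (6). We stop at $x_N$ and $g_N$. Note that $x_k\in\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Put $q_k=-g_k^Ts_k/\|s_k\|^2-1$. We claim that the recursion is well defined and that, for $k\ge2$,

$$q_k=\tfrac35+o(1),\qquad t_k=\tfrac53+o(1),\qquad R_{k+1}^2=\bigl(1-(\tfrac{11}5+o(1))\phi^2\bigr)R_k^2. \tag{22}$$

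First, $y_1=s_1+(\zeta-\Lambda)e_1+\phi^{5/4}e_2$. Thus $s_1^Ty_1\sim4$, $\rho_1\sim-\frac3{10}\phi$, $\mu_1\sim2/\Lambda^2$ and $\|p_1\|\sim2/\Lambda$. By (6) and (7), $\|d_2\|\sim\frac35\phi$ and $-g_2^Td_2\sim\frac{24}{25}\phi^2$. This gives the claims for $q_2$ and $t_2$.

Suppose now that $q_k\in[0.58,0.62]$. Both $x_{k+1}^Ts_k$ and $g_{k+1}^Ts_k$ equal $-(q_k+o(1))\|s_k\|^2$, and $R_k^2-R_{k+1}^2=(1+2q_k+o(1))\|s_k\|^2$. Moreover,

$$y_k=2\zeta_{k+1}x_{k+1}+(1-\zeta_{k+1})s_k+\phi^{5/4}(R_{k+1}e_{k+1}-R_ke_k). \tag{23}$$

Hence $s_k^Ty_k\sim\|s_k\|^2$, $\|y_k\|\sim2\zeta R_k$ and $\cos\theta_k\to0$. Applying $P_k$ to (23) gives $\|P_kx_{k+1}\|\sim\|s_k\|/(2\zeta)$. Therefore

$$\rho_k=-q_k+o(1),\qquad \mu_k\sim\frac{\phi^2}{8\zeta^2},\qquad \|p_k\|\sim\frac{\|s_k\|}{2\zeta},\qquad \mu_k\|p_k\|^2\sim\tfrac35\|s_k\|^2 .$$

By (6) and (7),

$$t_{k+1}=\frac1{q_k}+o(1),\qquad q_{k+1}=q_k-1+\frac3{5q_k}+o(1).$$

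The map $q\mapsto q-1+3/(5q)$ fixes $3/5$ and has Lipschitz constant below $4/5$ on $[0.58,0.62]$. This proves (22) by induction.

*(b) Geometry of the trajectory.* We have $p_k=g_{k+1}-\lambda_ky_k$ with $\lambda_k\sim1/(2\zeta_{k+1})$. Substituting (23) in (6) gives, for $k\ge2$,

$$s_{k+1}=A_ks_k+B_kx_{k+1}+w_k, \tag{24}$$

where $A_k=1+o(1)$ and, for an absolute constant $c_0>0$,

$$w_k=(-1)^{k+1}c_0\phi^{7/4}R_k\bigl((1+o(1))e_{k+1}-(1+o(1))e_k\bigr).$$

The vectors $s_k$ and $x_{k+1}$ are orthogonal to $e_{k+1}$, and

$$|e_k^Tx_{k+1}|=|e_k^Ts_k|\le t_k\mu_{k-1}\|p_{k-1}\|=O(\phi^{3/2}R_k).$$

Taking the inner product of (24) with $x_{k+1}$ gives $B_k=O(\phi^2)$. Taking squared norms then gives $A_k=1+O(\phi^{5/4})$.

Let $M=\lceil\phi^{-9/10}\rceil$, and suppose that $2\le i\le j\le i+M$. Then $R_j\sim R_i$. Each basis vector occurs in at most two of the $w_k$, so summing (24) gives

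$$\|s_j-s_i\|=O\bigl(M\phi^2+\sqrt M\phi^{7/4}\bigr)R_i=o(\|s_i\|). \tag{25}$$

Next fix $l\ge3$. By (24),

$$e_l^Ts_l\sim(-1)^lc_0\phi^{7/4}R_l,\qquad e_l^Ts_{l+1}\sim2(-1)^lc_0\phi^{7/4}R_l .$$

For $l<k\le l+M$ we have $e_l^Tw_k=0$ and $e_l^Tx_{k+1}=\sum_{i=l}^ke_l^Ts_i$. Hence

$$|e_l^T(s_{k+1}-s_k)|\le O(\phi^{5/4}+M\phi^2)\max_{l\le i\le k}|e_l^Ts_i| .$$

Since $M(\phi^{5/4}+M\phi^2)\to0$, it follows that $e_l^Ts_k\sim e_l^Ts_{l+1}$ throughout this range.

Put $z_k=x_k+d_k$. Let $a\in\{x_i,z_i\}$ and $b\in\{x_j,z_j\}$, with $i\ge2$ and $j\ge i+M$. For $j-M<l\le j-M/2$ we have $e_l^Ta=0$ and $|e_l^Tb|\ge cM\phi^{7/4}R_j$. Thus $\|a-b\|\ge cM^{3/2}\phi^{7/4}\|b\|$. By the triangle inequality,

$$\|a-b\|\ge c\phi^{2/5}\max\{\|a\|,\|b\|\}. \tag{26}$$

*(c) The data.* At each $x_k$ prescribe the gradient $g_k$. Prescribe the values $f_0=9/2$, $f_1=5/2$ and $f_k=R_k^2/2$ for $k\ge2$. At the origin prescribe value and gradient zero. Note that $z_0=x_1$. At $z_1$ use the value and gradient of the quadratic $f_1+g_1^T(x-x_1)+\frac\gamma2\|x-x_1\|^2$. For $2\le k<N$ put

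$$f_{z_k}=\tfrac12\|z_k\|^2-\tfrac9{125}\|s_k\|^2,\qquad g_{z_k}=z_k+\chi_ks_k,$$

where $\chi_k$ is determined by $(g_{z_k}-g_k)^Ts_k=-g_k^Ts_k/t_k$. By (22), $\chi_k=\frac9{25}+o(1)$. With these choices, (9) with $\alpha_k=1$ leads exactly to $x_{k+1}$ for every $k<N$.

For $k\ge2$, the five quantities

$$-g_k^Td_k,\qquad f_k-f_{z_k},\qquad -g_k^Ts_k,\qquad f_k-f_{k+1},\qquad -g_{k+1}^Ts_k,$$

divided by $\|s_k\|^2$, tend to $0.96,\ 0.852,\ 1.6,\ 1.1,\ 0.6$. For $k=0,1$ we have $-g_k^Ts_k\to4$, $f_k-f_{k+1}=2$ and $g_{k+1}^Ts_k\to0$. Also $f_1-f_{z_1}\sim-g_1^Td_1\to0$. So, on any function that interpolates the data, Algorithm 1 follows this trajectory by clean iterations.

*(d) Interpolation.* We verify (21) with $m=c$ and $S=O(\phi^{-1/2})$. Call the origin and the points $x_k,z_k$ with $k\ge2$ the *main points*. They lie in the unit ball. At a main point, $\psi_a:=f_a-\frac12\|a\|^2=O(\phi^2\|a\|^2)$ and $\|g_a-a\|=O(\phi^{1/2}\|a\|)$. For two main points,

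$$D(b,a)=\tfrac12\|b-a\|^2+\psi_b-\psi_a-(g_a-a)^T(b-a). \tag{27}$$

If their indices differ by at least $M$, or one of them is the origin, then (26) holds, and $D(b,a)\sim\frac12\|b-a\|^2$.

For the other pairs, give $x_k$ the label $k$ and $z_k$ the label $k+\frac35$. Let $T$ be the label of $b$ minus that of $a$, so that $|T|\ge\frac25$. Let $s=s_i$, where $i$ is the smaller index. By (22) and (25),

$$b-a=Ts+o(|T|\|s\|),\qquad 2a^T(b-a)=\|b\|^2-\|a\|^2-\|b-a\|^2=O(T^2\|s\|^2).$$

Hence (27) gives $D(b,a)=(D_1+o(T^2))\|s\|^2$. Here $D_1$ is the corresponding quantity for the following data on the real line:

- value $\frac12j^2$ and slope $j$ at each integer $j$;
- value $\frac12(j+\frac35)^2-\frac9{125}$ and slope $j+0.96$ at $j+\frac35$.

The slopes of successive chords are $j+0.18$ and $j+0.98$. They strictly interlace the prescribed slopes, so $D_1>0$. Also, $D_1=\frac12T^2+O(|T|)$, and $D_1$ is invariant under integer shifts. Therefore $D_1\ge cT^2$, which proves the first inequality in (21) for main points. The second follows because distinct main points satisfy $\|a-b\|\ge c\phi\max\{\|a\|,\|b\|\}$.

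It remains to treat $x_0$, $x_1$ and $z_1$. Let $b$ be a main point. Since $e_1^T(b-x_1)\le0$, we have

$$\min\{D(b,x_1),D(x_1,b)\}\ge\tfrac12\|b-x_1\|^2-o(1)\ge\tfrac12(\sqrt5-1)^2-o(1).$$

Furthermore,

$$D(b,x_0)=\tfrac12\|b\|^2+2e_0^Tb+\tfrac72+o(1)\ge2-o(1),$$

$$D(x_0,b)=\tfrac92+\tfrac12\|b\|^2-b^Tx_0+o(1)\ge5-\sqrt{17}-o(1).$$

Both $D(x_0,x_1)$ and $D(x_1,x_0)$ tend to $2$. Replacing $x_1$ by $z_1$ changes each of these quantities by $o(1)$. For all these pairs the distances lie between positive constants and the gradients are $O(\phi^{-1/2})$, so (21) holds. For the pair $x_1,z_1$ it holds because their data come from a quadratic with Hessian $\gamma I$.

Lemma 4.3 now gives a smooth interpolant with $L/m\le C'/\phi$, for an absolute constant $C'$, and with $f^*=f(0)=0$. By (22), $f_k\ge\frac12(1-3\phi^2)^k$, while $f_0=9/2$. Take $\phi=C'/\kappa$. □

## 5 Conclusion

With safeguarded acceleration, plain backtracking or Wolfe steps, the STCG method converges on every strictly convex $C^2$ function that has a minimizer. For $\delta<1/3$, Algorithm 1 can fail on a smooth convex function whose level sets are bounded but contain a flat segment.

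For uniformly convex functions and Wolfe steps with $\delta<1/3$ and $\beta_0\ge2/5$, the dimension-free worst-case complexity is $\Theta(\kappa^2\log(1/\varepsilon))$ for large $\kappa$ and small $\varepsilon$. This exceeds the complexity of steepest descent by a factor of order $\kappa$. For Algorithm 1 with $\delta<1/3$, our upper and lower bounds differ by the factor $\sqrt{\log2\kappa}$, and we have not determined whether that factor is necessary.
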